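# Exact Clustering with the Connectivity Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Path-based clustering measures the dissimilarity of two objects by the largest step on the best path between them. Fischer, Roth and Buhmann proved that, for a fixed number $K$ of clusters, the pairwise clustering cost of these dissimilarities admits a polynomial time approximation scheme. We give a short proof in two steps: first the cluster sizes are fixed, and then the cost is minimized by counting labels along the single linkage tree. The proof has three merits: (i) it starts from the definitions and invokes no outside theorem; (ii) it needs no embedding, centroids, sampling or error estimate; (iii) it finds an *exact* optimum, deterministically, in $\mathcal{O}(n^{3K-3})$ operations for $K\ge 2$.

## 1 Introduction

Elongated clusters can be detected by treating two objects as close whenever a chain of small steps joins them [5]. Fischer, Roth and Buhmann [6] combined this idea with the pairwise clustering cost function. Their main theorem [6, Theorem 3] gives a polynomial time approximation scheme (PTAS) for the resulting problem, with $K$ fixed as in their Lemma 4. They show that the dissimilarities form an ultra-metric, realize it by squared Euclidean distances [2], rewrite the cost as a $K$-means cost [12], and apply the PTAS of Ostrovsky and Rabani [11].

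The last step can be made elementary with the sampling lemma of Inaba, Katoh and Imai [8]: the mean of $\lceil 1/\varepsilon\rceil$ random members of a cluster is, in expectation, a $(1+\varepsilon)$-approximate center. One tries all $K$-tuples of such means and assigns each object to the nearest one. This is the simplest earlier route known to us, and [9] is a faster relative. It still needs the embedding, the $K$-means identity, a variance computation and a comparison of approximate with optimal centers.

In this paper we remove all four ingredients. When single linkage joins two sets, all dissimilarities between them are equal. The cost of the new pairs therefore depends only on how often each label occurs on either side, and one recurrence gives the optimum.

Counting along a tree is a known technique. Karpinski, Lingas and Sledneu [10] used it for optimal cuts with two parts of prescribed sizes in tree metrics. Emmerich, Pereverdieva and Deutz [4, Theorem 3] used it to select a subset of minimum Riesz energy in an ultra-metric, and our recurrence (4) is a weighted analogue of theirs with $K$ counters. These are the closest earlier works. Trees also underlie approximation algorithms for min-sum clustering [1]. Draganov et al. [3] solve center-based clustering exactly in ultra-metrics, but their centers must be data points, which gives a different objective. Our contribution is the observation that counting also handles the size-normalized cost of [6] and replaces the whole geometric argument.

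## 2 The Path-Based Clustering Problem

Let $G$ be a connected undirected graph on the objects $V=\{1,\dots,n\}$ with edge weights $d'_{ij}\ge 0$. A full dissimilarity matrix corresponds to the complete graph. Ties and zero weights are allowed, and no triangle inequality is assumed. The matrix $D$ of *effective dissimilarities* has $d_{ii}=0$ and, for $i\ne j$,

$$d_{ij}=\min_{\text{paths } p \text{ from } i \text{ to } j}\ \ \max_{\text{edges } \{k,l\} \text{ of } p} d'_{kl}. \tag{1}$$

A labeling $c:V\to\{1,\dots,K\}$ that gives label $\nu$ to $n_\nu$ objects has the *pairwise clustering cost*

$$H^{\mathrm{PC}}(c;D)=\sum_{\nu=1}^K\frac1{n_\nu}\sum_{i,j:\ c_i=c_j=\nu}d_{ij}. \tag{2}$$

The inner sum runs over ordered pairs, and an empty cluster contributes zero. The case $K=1$ is trivial. For fixed $K\ge2$, the problem of [6] reads:

**INPUT:** The graph $G$ with its weights $d'$.
**QUESTION:** Which labeling $c$ minimizes (2)?

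A PTAS must return, for each fixed $\varepsilon>0$ and in polynomial time, a labeling whose cost is at most $1+\varepsilon$ times the minimum.

## 3 Merges and the Connectivity Kernel

This section proves the one property of $D$ that we need. It is the classical link between spanning trees and single linkage [7], which also serves to compute $D$ in [6].

**Definition 1.** Start with $n$ isolated vertices and insert the edges of $G$ one at a time in order of nondecreasing weight. A *block* is a set that is a connected component at some moment. An edge of weight $\delta$ that joins two different components $A$ and $B$ causes the *merge* $(A,B,\delta)$.

Since $G$ is connected, there are $n-1$ merges and the last block is $V$.

**Lemma 1.** *If $(A,B,\delta)$ is a merge, then $d_{ij}=\delta$ for all $i\in A$ and $j\in B$.*

*Proof.* Just after the merge, $i$ and $j$ are connected by edges of weight at most $\delta$, so $d_{ij}\le\delta$. Just before it, all edges of weight less than $\delta$ are present and do not connect them, so $d_{ij}\ge\delta$. $\square$

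The main theorem in section 4 uses only this lemma. For completeness, we show first that it also gives the Mercer property [6, Theorem 2]. We claim no novelty for this: the identity in the proof appears in the gluing argument of [13, Theorem 6.2].

**Theorem 1.** *Let $Q=I_n-\frac1n ee^\top$, where $e$ is the vector of ones. Then $S^c=-\frac12QDQ$ is the Gram matrix of vectors $x_1,\dots,x_n\in\mathbb{R}^{n-1}$ with $\|x_i-x_j\|_2^2=d_{ij}$.*

*Proof.* Fix $z\in\mathbb{R}^n$. For a block $U$ put $z_U=\sum_{i\in U}z_i$ and $q_U=\sum_{i,j\in U}d_{ij}z_iz_j$. Let $\delta_U$ be the weight of the merge that created $U$, or $0$ for a singleton. We claim that $q_U\le\delta_Uz_U^2$. For singletons both sides vanish. At a merge $(A,B,\delta)$ we have $\delta_A,\delta_B\le\delta$, so lemma 1 and induction give

$$q_{A\cup B}=q_A+q_B+2\delta z_Az_B\le\delta\,(z_A+z_B)^2 .$$

If $z=Qy$, then $z_V=0$ and hence $y^\top S^cy=-\frac12q_V\ge0$. Thus $S^c$ is a Gram matrix, of rank at most $n-1$ because $Qe=0$. The difference $u$ of the $i$-th and $j$-th unit vectors satisfies $Qu=u$, so $\|x_i-x_j\|_2^2=u^\top S^cu=-\frac12u^\top Du=d_{ij}$. $\square$

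## 4 Optimization Results

**An exact polynomial time algorithm.** The factors $1/n_\nu$ in (2) are unknown until every object has a label. However, there are only polynomially many vectors of cluster sizes, so we can try them all.

**Theorem 2.** *For fixed $K\ge2$ and dissimilarities defined by (1), a labeling that minimizes $H^{\mathrm{PC}}$ can be found deterministically with $\mathcal{O}(n^{3K-3})$ arithmetic operations and comparisons. In particular, $H^{\mathrm{PC}}$ has a PTAS.*

*Proof.* The *count vector* of a labeling lists how many objects receive each of the $K$ labels. Fix a count vector $m$ for $V$ and put $w_\nu=1/\max(m_\nu,1)$. For a labeling $c$ of a block $U$ define

$$h_U(c)=\sum_{\nu=1}^K w_\nu\sum_{i,j\in U:\ c_i=c_j=\nu}d_{ij},$$

and let $F^m_U(s)$ be the minimum of $h_U$ over the labelings of $U$ with count vector $s$. On labelings of $V$ with count vector $m$, the functions $h_V$ and $H^{\mathrm{PC}}$ agree. Hence

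$$\min_c H^{\mathrm{PC}}(c;D)=\min_m F^m_V(m). \tag{3}$$

For a singleton $U$, all $K$ values of $F^m_U$ are zero. At a merge $(A,B,\delta)$, a labeling of $A\cup B$ is an arbitrary pair of labelings of $A$ and $B$. If these have count vectors $a$ and $b$, then exactly $2a_\nu b_\nu$ ordered pairs with label $\nu$ have one object on each side. By lemma 1, each such pair has dissimilarity $\delta$. For given $a$ and $b$ the two sides can therefore be minimized independently:

$$F^m_{A\cup B}(s)=\min_{a+b=s}\Big\{F^m_A(a)+F^m_B(b)+2\delta\sum_{\nu=1}^K w_\nu a_\nu b_\nu\Big\}. \tag{4}$$

For each $m$ we evaluate (4) merge by merge. We then choose the best $m$ in (3) and trace the minimizing pairs $(a,b)$ back to the singletons, which yields an optimal labeling.

It remains to count operations. The merges are found in $\mathcal{O}(n^2\log n)$ steps by sorting the edges and storing the component of each vertex. A block $U$ has at most $(|U|+1)^{K-1}$ count vectors, so one pass over all pairs $(a,b)$ fills the table (4) in $\mathcal{O}((|A||B|)^{K-1})$ steps. Any two objects are joined by exactly one merge, so

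$$\sum_{\text{merges}}(|A||B|)^{K-1}\le\Big(\sum_{\text{merges}}|A||B|\Big)^{K-1}=\binom n2^{K-1}.$$

There are $\mathcal{O}(n^{K-1})$ choices of $m$, which gives $\mathcal{O}(n^{3K-3})$ in total. $\square$

**Bit complexity and empty clusters.** Rational input weights can be scaled to integers of polynomial length. Every table entry is then an integer multiple of $\prod_\nu w_\nu\ge n^{-K}$ and is at most $n^2\max d'_{ij}$. The algorithm is thus polynomial in bit operations as well. If empty clusters are forbidden, restrict (3) to vectors $m$ with positive entries.

**The 2-approximation.** Theorem 4 of [6] uses kernel PCA to reach a factor of 2 in time $\mathcal{O}(n^{K^2+1})$. Since $3K-3<K^2+1$ for every $K$, theorem 2 improves both the factor and the exponent. For two clusters it gives the optimum in $\mathcal{O}(n^3)$ operations, compared with a 2-approximation in $\mathcal{O}(n^5)$.

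## 5 An Example

Place objects $1,\dots,5$ on a line at positions $0,1,5,6,11$, let $d'$ be their distance, and take $K=2$. The merges create $\{1,2\}$ and $\{3,4\}$ at weight 1, their union at weight 4, and $V$ at weight 5. For $m=(2,3)$, recurrence (4) gives the following values of $F^m_U$.

| Number of objects with label 1 | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $U=\{1,2\}$ or $\{3,4\}$ | $2/3$ | $0$ | $1$ | | |
| $U=\{1,2,3,4\}$ | $12$ | $6$ | $5/3$ | $9$ | $18$ |

Object 5 receives label 1 or label 2, so

$$F^m_V(m)=\min\{6+10\cdot\tfrac12,\ \tfrac53+10\cdot\tfrac23\}=\tfrac{25}3 .$$

The sizes $(1,4)$ and $(0,5)$ give $9$ and $76/5$, and the other sizes follow by symmetry. Hence $\{1,2\},\{3,4,5\}$ is an optimal clustering, whereas single linkage isolates object 5. The cluster $\{3,4,5\}$ is not a block: the tree organizes the computation, but the minimum is taken over all labelings.

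## 6 Conclusion

We have derived the approximation theorem of Fischer, Roth and Buhmann from one observation about merges and one recurrence. The argument shows that path-based clustering is exactly solvable in polynomial time for every fixed $K$, and that the Mercer property is not needed for this. Like the original theorem, it makes no polynomial time claim when $K$ is part of the input.
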